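# A Short Proof of the Limit Theorems for the Median Estimator in Logistic Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hobza, Pardo and Vajda (2008) proved that their median estimator of the logistic regression parameter is consistent and asymptotically normal. They assume bounded regressors whose empirical distributions converge to a limit with a nonsingular matrix of second moments. This paper gives a short self-contained proof under the same assumptions. One exponential inequality and one union bound control the remainder of the $L_1$-criterion on the whole parameter space. Existence for large samples, strong consistency and the rate $n^{-1/2}$ then follow from a quadratic inequality, and asymptotic normality follows by completing a square. The argument also covers the $k$-enhanced estimator for every fixed $k$.

**Key words:** Logistic regression, Median estimator, Nonlinear $L_1$-regression, Consistency, Asymptotic normality, Enhancement.

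**AMS Subject Classification:** 62F12, 62F35, 62J12.

## 1 Introduction and basic concepts

Let $x_1,x_2,\ldots\in\mathbb R^d$ be nonrandom regressors and let $\beta_0\in\mathbb R^d$ be an unknown parameter. The logistic model consists of independent binary responses $Y_i$ with

$$\Pr(Y_i=1)=\pi_i=\pi(x_i^T\beta_0),\qquad \pi(t)=\frac{e^t}{1+e^t}. \tag{1.1}$$

Hobza, Pardo and Vajda (2008) replace these responses by the *statistically smoothed* data $Z_i=Y_i+U_i$. The $U_i$ are uniform on $(0,1)$, independent of each other and of the responses. Machado and Santos Silva (2005) used the same device for count data.

The density $f_i$ of $Z_i$ equals $1-\pi_i$ on $(0,1]$ and $\pi_i$ on $(1,2)$. Write $a\vee b$ for the maximum of $a$ and $b$. The median of $Z_i$ is then $\varphi(x_i^T\beta_0)$, where

$$\varphi(t)=1+\frac{\pi(t)-1/2}{\pi(t)\vee(1-\pi(t))}=1+\frac12\int_0^t e^{-|y|}\,dy. \tag{1.2}$$

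Thus $\varphi$ increases from $1/2$ to $3/2$, and $\varphi'(t)=e^{-|t|}/2$ is positive, bounded and Lipschitz.

**Definition 1.1** A *median estimator* (*Med-estimator*) is any measurable function $\widehat\beta_n$ of the smoothed data which minimizes

$$L_n(\beta)=\sum_{i=1}^n\left|Z_i-\varphi(x_i^T\beta)\right| \tag{1.3}$$

over $\mathbb R^d$ whenever the minimum is attained.

The main result of Hobza, Pardo and Vajda (2008, Theorems 2.1 and 2.2) is the consistency and asymptotic normality of $\widehat\beta_n$ under conditions **(c1)** and **(c2)** below. Their proof checks six further conditions and an identifiability property, and then applies general theorems of Liese and Vajda (1999, 2003, 2004). The uniform stochastic approximations are contained in those theorems. Other link functions were later treated by Hobza, Pardo and Vajda (2012), and a modified estimator by Hobza, Martín and Pardo (2017).

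The difficulty is that $L_n$ is neither smooth nor convex, and the parameter space is not compact. The short convexity proofs for linear $L_1$-regression in Pollard (1991), Hjort and Pollard (1993) and Knight (1998) therefore do not apply directly. For nonlinear $L_1$-regression see Oberhofer (1982), Richardson and Bhattacharyya (1987), Wang (1995) and Oberhofer and Haupt (2016).

The standard treatment of such criteria has three stages (see van der Vaart (1998), Chapters 5 and 19, for identically distributed data). A uniform law of large numbers gives consistency. A maximal inequality, proved by chaining and applied on a sequence of shells, gives the rate. Stochastic equicontinuity then gives a local quadratic expansion. Spokoiny (2012) similarly combines a local quadratic bracketing, based on chaining, with a separate large deviation bound.

We replace these stages by a single estimate, Lemma 2.3, which holds on all of $\mathbb R^d$. Two choices make this possible. We truncate the linear term in the expansion of $L_n$, so that the same moment bounds hold near $\beta_0$ and far from it. We also round the fitted medians, which reduces the unbounded parameter space to polynomially many points. No chaining, decomposition into shells or preliminary consistency proof is needed. The only limit results taken from outside are the Borel–Cantelli lemma, and the strong law and central limit theorem for independent uniformly bounded summands.

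The individual tools are classical, and our contribution is their combination into one global bound. Exponential bounds on a finite grid were used for quantiles by Bahadur (1966). The count of cells in Lemma 2.2 goes back to Schläfli (see Cover (1965)), and its use for uniform convergence to Vapnik and Chervonenkis (1971). The linearization of the absolute value is as in Pollard (1991). Remainders normalized by the distance from $\beta_0$, and the passage from them to a limit law, come from Huber (1967), Pollard (1985) and Sherman (1993).

Section 2 contains the complete proof. Section 3 extends it to the enhanced estimator.

## 2 Asymptotic theory

Throughout we assume the two conditions of Hobza, Pardo and Vajda (2008).

**(c1)** All $x_i$ lie in a compact set $\mathcal X\subset\mathbb R^d$, and the empirical distribution of $x_1,\ldots,x_n$ converges weakly to a probability measure $Q$.

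**(c2)** The matrix $\int xx^T\,dQ(x)$ is positive definite.

The letters $c$ and $C$ denote positive constants which depend only on $d,\mathcal X,Q,\beta_0$ and may change from line to line. Put

$$t_i=x_i^T\beta_0,\qquad m_i=\varphi(t_i),\qquad q_i=\pi_i\vee(1-\pi_i),\qquad a_i=\varphi'(t_i)\,x_i .$$

The residuals $r_i=Z_i-m_i$ are continuous with median zero. Their signs $s_i$ are therefore independent and equal $\pm1$ with probability $1/2$. By **(c1)**,

$$\frac1n\sum_{i=1}^n a_ia_i^T\ \longrightarrow\ \Sigma=\frac14\int e^{-2|x^T\beta_0|}\,xx^T\,dQ(x), \tag{2.1}$$

$$\mathcal Q_n=\frac2n\sum_{i=1}^n q_i\,a_ia_i^T\ \longrightarrow\ \mathcal Q=\frac12\int\frac{e^{-|x^T\beta_0|}}{1+e^{|x^T\beta_0|}}\,xx^T\,dQ(x). \tag{2.2}$$

Both limits are positive definite by **(c2)**, since the scalar weights are bounded away from zero on $\mathcal X$.

For $h\in\mathbb R^d$ define the following functions, whose argument $h$ is usually omitted:

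$$\Delta_i=\varphi(t_i+x_i^Th)-\varphi(t_i),\qquad u=\frac{h}{1\vee\|h\|},\qquad \rho=\|u\|\le1 .$$

For every $h$ they satisfy

$$|\Delta_i|\le C\rho,\qquad |\Delta_i-a_i^Tu|\le C\rho^2 . \tag{2.3}$$

Indeed, for $\|h\|\le1$ we have $u=h$, and $\varphi'$ is bounded and Lipschitz. For $\|h\|>1$ we have $\rho=1$, and both left-hand sides are bounded.

Finally let

$$\xi_i=|r_i-\Delta_i|-|r_i|+s_i\,a_i^Tu .$$

Summation over $i$ gives the identity

$$L_n(\beta_0+h)-L_n(\beta_0)=-\sqrt n\,S_n^Tu+D_n(h)+W_n(h), \tag{2.4}$$

where

$$S_n=\frac1{\sqrt n}\sum_{i=1}^n s_ia_i,\qquad D_n=\sum_{i=1}^nE\xi_i,\qquad W_n=\sum_{i=1}^n(\xi_i-E\xi_i).$$

The first lemma describes the deterministic term $D_n$. The other two show that $W_n$ is negligible.

**Lemma 2.1** For all sufficiently large $n$ and all $h\in\mathbb R^d$,

$$D_n(h)\ge c\,n\rho^2\qquad\text{and}\qquad\left|D_n(h)-\frac n2\,u^T\mathcal Q_nu\right|\le Cn\rho^3 . \tag{2.5}$$

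**Proof.** The function $y\mapsto E|Z_i-y|$ has derivative $2\Pr(Z_i\le y)-1=2\int_{m_i}^yf_i$. Since $Es_i=0$, it follows that

$$E\xi_i=\Delta_i^2\int_0^1 2(1-\tau)\,f_i(m_i+\tau\Delta_i)\,d\tau .$$

The integral is a weighted average of $f_i$ over the segment from $m_i$ to $m_i+\Delta_i$. This segment lies in $(1/2,3/2)$, where $f_i\ge1-q_i\ge c$. Monotonicity of $\varphi$ and the mean value theorem give

$$|\Delta_i(h)|\ge|\Delta_i(u)|\ge c\,|x_i^Tu|,$$

because $t_i$ and $x_i^Tu$ are bounded. Hence $D_n\ge c\sum_i(x_i^Tu)^2$, and the first inequality follows from **(c1)** and **(c2)**.

If the segment does not contain the point $1$, then $f_i=q_i$ on it. If it does, then on it we have, by (1.2),

$$|f_i-q_i|\le2q_i-1\le2|m_i-1|\le2|\Delta_i| .$$

In both cases $|E\xi_i-q_i\Delta_i^2|\le2|\Delta_i|^3$. By (2.3), $|E\xi_i-q_i(a_i^Tu)^2|\le C\rho^3$, and summation gives the second inequality. ■

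**Lemma 2.2** The space $\mathbb R^d$ can be partitioned into at most $(6n^5)^d$ nonrandom sets, on each of which $\Delta_1,\ldots,\Delta_n$ and the coordinates of $u$ vary by at most $n^{-2}$.

**Proof.** Consider $N$ closed half-spaces of $\mathbb R^d$, allowing also $\emptyset$ and $\mathbb R^d$. Group the points into cells according to which half-spaces contain them, and let $A(N,d)$ be the largest possible number of cells. Cells are convex, so the last half-space can split only those earlier cells which meet its boundary hyperplane. Therefore

$$A(N,d)\le A(N-1,d)+A(N-1,d-1).$$

As $A(0,d)=A(N,0)=1$, induction gives $A(N,d)\le(N+1)^d$.

Since $\varphi$ is continuous and increasing, the sets $\{h:\Delta_i(h)\ge j/n^2\}$, for $1\le i\le n$ and integers $|j|<n^2$, are such half-spaces. There are fewer than $2n^3$ of them, so they form at most $(2n^3)^d$ cells. As $|\Delta_i|<1$, each $\Delta_i$ varies by at most $n^{-2}$ on a cell. Now split every cell according to the integer parts of the coordinates of $n^2u$. This produces at most $(3n^2)^d$ pieces per cell. ■

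**Lemma 2.3** Almost surely,

$$\eta_n=\sup_{h\in\mathbb R^d}\frac{|W_n(h)|}{1+n\rho^2}\ \longrightarrow\ 0 . \tag{2.6}$$

**Proof.** The ratio is continuous in $h$, so $\eta_n$ is measurable.

(I) We always have $|\xi_i|\le|\Delta_i|+|a_i^Tu|$. Moreover, $\xi_i=s_i(a_i^Tu-\Delta_i)$ outside the event $\{|r_i|\le|\Delta_i|\}$. This event has probability at most $2|\Delta_i|$, because $f_i\le1$. By (2.3) there is thus a constant $K$, independent of $i$ and $h$, with

$$|\xi_i|\le K\rho,\qquad E\xi_i^2\le K\rho^3 .$$

(II) Fix $0<\varepsilon<1$ and $h\ne0$, and put $\lambda=\varepsilon/(2K\rho)$. Then $|\lambda\xi_i|\le1$. The inequality $e^y\le1+y+y^2$ for $|y|\le1$ gives

$$Ee^{\pm\lambda\xi_i}\le\exp\left(\pm\lambda E\xi_i+K\lambda^2\rho^3\right).$$

By independence and Markov's inequality,

$$\begin{aligned}\Pr\left(|W_n(h)|>\varepsilon(1+n\rho^2)\right)&\le2\exp\left(nK\lambda^2\rho^3-\lambda\varepsilon(1+n\rho^2)\right)\\&=2\exp\left(-\frac{\varepsilon^2}{4K}\Big(\frac2\rho+n\rho\Big)\right)\le2\exp\left(-\frac{\varepsilon^2\sqrt n}{2K}\right).\end{aligned} \tag{2.7}$$

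The last bound does not depend on $h$. It holds also for $h=0$, where $W_n=0$.

(III) Apply (2.7) at one fixed point of each set in Lemma 2.2. On such a set every $\xi_i$ and $E\xi_i$ varies by at most $C/n^2$, and so does $\rho^2$. Hence $W_n$ and $n\rho^2$ vary by at most $C/n$, and

$$\Pr\left(\eta_n>\varepsilon+C/n\right)\le2\,(6n^5)^d\exp\left(-\frac{\varepsilon^2\sqrt n}{2K}\right).$$

The right-hand side is summable in $n$ for each $\varepsilon$. The Borel–Cantelli lemma yields (2.6). ■

**Theorem 2.1** Assume **(c1)** and **(c2)**. Almost surely, $L_n$ attains its minimum for all sufficiently large $n$. Every Med-estimator satisfies $\widehat\beta_n\to\beta_0$ almost surely and $\sqrt n(\widehat\beta_n-\beta_0)=O_p(1)$.

**Proof.** Let $c$ be the constant in (2.5). Almost surely $\eta_n\le c/2$ for all large $n$. For such $n$, take any $h$ with $L_n(\beta_0+h)\le L_n(\beta_0)$ and put $w=\sqrt n\rho$. By (2.4) and (2.5),

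$$cw^2\le\|S_n\|\,w+\frac c2(1+w^2).$$

This implies $w\le1+2\|S_n\|/c$, that is,

$$\min\{\|h\|,1\}\le\frac{1+2\|S_n\|/c}{\sqrt n}. \tag{2.8}$$

By the strong law of large numbers the right-hand side tends to zero almost surely. Once it is below $1$, it bounds $\|h\|$ itself. The nonempty closed set $\{\beta:L_n(\beta)\le L_n(\beta_0)\}$ is then compact and shrinks to $\beta_0$. This proves existence and strong consistency. The rate follows from (2.8), since $E\|S_n\|^2\le C$. ■

**Theorem 2.2** Assume **(c1)** and **(c2)**, and let $\Sigma$ and $\mathcal Q$ be given by (2.1) and (2.2). Every Med-estimator satisfies

$$\sqrt n\left(\widehat\beta_n-\beta_0\right)=\mathcal Q^{-1}S_n+o_p(1)\ \xrightarrow[n\to\infty]{\mathcal L}\ N\left(0,\ \mathcal Q^{-1}\Sigma\mathcal Q^{-1}\right). \tag{2.9}$$

**Proof.** For large $n$ and $\|v\|\le\sqrt n$, relations (2.4)–(2.6) give

$$L_n(\beta_0+v/\sqrt n)-L_n(\beta_0)=\tfrac12v^T\mathcal Qv-S_n^Tv+R_n(v),$$

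where

$$|R_n(v)|\le\eta_n(1+\|v\|^2)+\|\mathcal Q_n-\mathcal Q\|\,\|v\|^2+C\|v\|^3/\sqrt n .$$

The vectors $\widehat v_n=\sqrt n(\widehat\beta_n-\beta_0)$ and $v_n^*=\mathcal Q^{-1}S_n$ are both $O_p(1)$, so $R_n$ is $o_p(1)$ at both. Completing the square, we get with probability tending to one

$$0\ge L_n(\widehat\beta_n)-L_n(\beta_0+v_n^*/\sqrt n)=\tfrac12(\widehat v_n-v_n^*)^T\mathcal Q\,(\widehat v_n-v_n^*)+o_p(1).$$

Since $\mathcal Q$ is positive definite, $\widehat v_n-v_n^*=o_p(1)$. The vectors $s_ia_i$ are independent, centered and uniformly bounded. By (2.1) and the central limit theorem, $S_n$ tends in law to $N(0,\Sigma)$. ■

**Remark 2.1** Theorems 2.1 and 2.2 contain the equally numbered theorems of Hobza, Pardo and Vajda (2008), and $\Sigma$ and $\mathcal Q$ are their matrices (2.24) and (2.25). Their additional hypothesis that $\mathcal Q$ is positive definite holds automatically. The proof allows $Q$ to charge hyperplanes, including the set $\{x:x^T\beta_0=0\}$ where $\varphi$ has no second derivative.

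## 3 Enhancement

To increase efficiency, Hobza, Pardo and Vajda (2008) also smooth each response $k$ times. Let $Z_{ij}=Y_i+U_{ij}$ for $1\le j\le k$, with all $U_{ij}$ uniform on $(0,1)$, independent of each other and of the responses. The *$k$-enhanced median estimator* $\widehat\beta_{n*k}$ is obtained from Definition 1.1 by replacing $L_n$ with

$$\frac1k\sum_{j=1}^k\sum_{i=1}^n\left|Z_{ij}-\varphi(x_i^T\beta)\right| .$$

That paper discusses its limit law only for $d=1$ and constant regressors. Section 2 gives the general case by averaging.

**Theorem 3.1** Assume **(c1)** and **(c2)**, and fix $k\ge1$. Then $\widehat\beta_{n*k}\to\beta_0$ almost surely, and $\sqrt n(\widehat\beta_{n*k}-\beta_0)$ tends in law to $N(0,\mathcal Q^{-1}\Sigma_k\mathcal Q^{-1})$, where

$$\Sigma_k=\frac14\int e^{-2|x^T\beta_0|}\ \frac{1+(k-1)e^{-|x^T\beta_0|}}{k}\ xx^T\,dQ(x). \tag{3.1}$$

**Proof.** For each $j$, the sequence $Z_{1j},Z_{2j},\ldots$ satisfies (2.4) and (2.6) with the same $D_n$. Both relations survive averaging over $j$, with $s_i$ replaced by the mean $\bar s_i$ of the signs $s_{ij}$ of $Z_{ij}-m_i$. The $\bar s_i$ are independent, centered and bounded. The proofs of Theorems 2.1 and 2.2 therefore apply, and only the limiting covariance of $S_n$ changes.

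With probability $1-q_i$, the response $Y_i$ takes its less likely value (choose either value if $q_i=1/2$). All $s_{ij}$ then equal the same nonrandom sign $\sigma_i$. Since $Es_{ij}=0$, their conditional mean given the other value is $-\sigma_i(1-q_i)/q_i$. For $j\ne l$, conditional independence gives

$$Es_{ij}s_{il}=(1-q_i)+\frac{(1-q_i)^2}{q_i}=\frac{1-q_i}{q_i}=e^{-|t_i|}.$$

Hence $E\bar s_i^{\,2}=(1+(k-1)e^{-|t_i|})/k$, and by **(c1)** the covariance of $S_n$ tends to $\Sigma_k$. ■

**Example 3.1** For $d=1$ and $x_i\equiv1$, the asymptotic variance is

$$\left(1+e^{|\beta_0|}\right)^2\,\frac{1+(k-1)e^{-|\beta_0|}}{k}.$$

For $k=1$ this agrees with Example 2.1 of Hobza, Pardo and Vajda (2008). As $k\to\infty$ it tends to the inverse Fisher information $(1+e^{\beta_0})(1+e^{-\beta_0})$, in agreement with their Example 3.1.
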